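# Exact Iterated Logarithm Laws for Linear Smoothers and Nearest Neighbor Estimators with Irregular Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact almost sure size of the random error of a weighted nearest neighbor regression estimator, that is, of its deviation from its conditional mean given the design. Nothing is assumed about the shape of the weights or about how they vary with $n$. We require that they involve $o(n)$ neighbors and that none is too large, that the conditional variance is continuous and positive at the point, and that a conditional moment of order $p>2$ is locally bounded. The norming sequence depends on the weights alone, and we give a necessary and sufficient condition for it to be asymptotic to $(2\log\log n)^{1/2}$. The condition can fail even for decreasing probability weights. For the Yang–Stute estimator with bandwidth $n^{-\alpha}$, the critical modulus of continuity of the kernel is $(\log(1/\delta)\log\log(1/\delta))^{-1/2}$. A law with design-dependent norming is proved for every permutation-symmetric linear smoother that satisfies a Lyapunov-type condition.

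## § 1. Introduction and Background

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d., with $Y$ real and $EY^2<\infty$. Put $m(x)=E(Y\mid X=x)$, $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ and $\varepsilon_i=Y_i-m(X_i)$. The usual estimators of $m(x_0)$ are *linear smoothers*

$$\hat m_n=\sum_{i=1}^n W_{ni}Y_i. \tag{1}$$

By this we mean that the weights are functions of $X_1,\dots,X_n$, and that permuting the observations permutes the weights in the same way. Write $\bar m_n=\sum_i W_{ni}m(X_i)$. Our subject is the almost sure size of the random error $\hat m_n-\bar m_n=\sum_i W_{ni}\varepsilon_i$.

For kernel estimators the law of the iterated logarithm (LIL) goes back to Hall [10] and Härdle [11]. It was later placed in the theory of local empirical processes by Deheuvels and Mason [6] and Einmahl and Mason [9]. Lai and Wei [13] and Arcones [2] give sufficient conditions for more general arrays.

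A nearest neighbor estimator has the form

$$\hat m_n=\sum_{i=1}^n v_{n,R_n(i)}\,Y_i, \tag{2}$$

where the $v_{nr}$ are given real numbers and $R_n(i)$ is a rank. We treat two kinds of ranks.

**(N)** $X$ takes values in a separable metric space, and $R_n(i)\in\{1,\dots,n\}$ is the rank of the distance from $X_i$ to $x_0$. Ties are broken by independent uniform labels, attached to the observations once and for all and regarded as part of the $X_i$.

**(Y)** $X$ is real with continuous distribution function $F$, and $R_n(i)=n(F_n(X_i)-F_n(x_0))\in\mathbb Z$, where $F_n$ is the empirical distribution function. The choice $v_{nr}=(nh)^{-1}K(-r/(nh))$ gives the estimator of Yang [17] and Stute [16].

Consistency of (2) in case (N) was studied by Stone [15] and Devroye [8]. Hong [12] proved the LIL for the Yang–Stute estimator with a twice continuously differentiable kernel and $nh^3/\log\log n\to\infty$. He singled out general weights in case (N) as the harder problem, and reported for it only an upper bound under restrictive conditions. The difficulty is that a single new observation can change the rank, and hence the weight, of every old one.

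We show that the expected law is false for general weights, and we find the law that replaces it.

* For any linear smoother that satisfies a Lyapunov-type condition, Theorem 1 gives the almost sure envelope of the standardized error up to an additive $o(1)$. It also gives a necessary and sufficient condition for this error to be $O((\log\log n)^{1/2})$.
* For (2), Theorem 2 gives an exact law whose norming is deterministic and distribution-free. It assumes that the weights are local and individually small, together with a local moment bound and continuity of $\sigma$. Signs, shape and dependence on $n$ are unrestricted.
* Under the same assumptions, Theorems 3 and 4 evaluate the criterion for monotone weights and for the Yang–Stute estimator.

We center at $\bar m_n$ and use continuity of $\sigma$ at $x_0$. Hong does neither, so our results do not contain his theorem. We have not tried to optimize the power of $\log n$ in our conditions.

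Several tools come from elsewhere. Lemma 1 is a variant of the Gaussian comparison of Chernozhukov, Chetverikov and Kato [4], and the density formula in Lemma 5 appears in their paper [5]. The correlation bound in Lemma 2 is of the kind proved by Dembo, Kagan and Shepp [7]. The stopping argument in Lemma 4 is modeled on Hoffmann-Jørgensen's inequality, and reducing an LIL to a condition in mean is familiar from Banach space theory; see [14] for both.

## § 2. LIL and Sharp Conditions on the Weights

Let $I_j=\{n:2^j\le n<2^{j+1}\}$, and let $j(n)$ be the index of the block containing $n$. Thus $\log j(n)=\log\log n+O(1)$. Let $g_i$ denote independent standard normal variables, independent of everything else. We write $P^*$ and $E^*$ for probability and expectation given all the $X_i$, and $\|\cdot\|$ for the Euclidean norm. Fix $p\in(2,\infty]$, and let $\tau_p(x)$ be the conditional $L^p$ norm of $Y-m(X)$ given $X=x$. The letters $C,c$ denote positive constants that may change from line to line.

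For a linear smoother put $W_{ni}=0$ for $i>n$, and

$$s_n^2=\sum_i W_{ni}^2\sigma^2(X_i),\qquad \Gamma_j^*=\max_{n\in I_j}\ s_n^{-1}\Big|\sum_i W_{ni}\sigma(X_i)g_i\Big|.$$

Let $\mu_j=E^*\Gamma_j^*$, and let $\beta_j$ be the least number with $P^*(\Gamma^*_j>\beta_j)\le 1/j$. We read $0/0$ and $0\cdot\infty$ as $0$.

**Theorem 1.** *Suppose that almost surely $s_n>0$ for all large $n$ and*

i) *the $\ell^p$ norm of the sequence $\big(\tau_p(X_i)\max_{n\in I_j}|W_{ni}|/s_n\big)_{i\ge1}$ is $O(j^{-4})$.*

*Put $Z_n=(\hat m_n-\bar m_n)/s_n$. Then almost surely*

$$\limsup_{n\to\infty}\,(\pm Z_n-\beta_{j(n)})=0, \tag{3}$$

*and for all large $j$, with an absolute constant $C$,*

$$\sqrt{\mu_j^2+2\log j}-C\ \le\ \beta_j\ \le\ \mu_j+\sqrt{2\log j}+C. \tag{4}$$

*Moreover, the events $\{Z_n=O(\sqrt{\log\log n})\}$ and $\{\mu_j=O(\sqrt{\log j})\}$ differ by a null set.*

For nearest neighbor estimators the design can be removed from the norming. Assume $v_n=(v_{nr})_r\ne0$, put $w_n=v_n/\|v_n\|$, and let $\kappa_j$ be the largest $|r|$ such that $v_{nr}\neq0$ for some $n\in I_j$. We shall assume

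ii) $\kappa_j=o(2^j)$;

iii) $\kappa_j^{1/p}\max_{n\in I_j}\max_r|w_{nr}|=O(j^{-4})$;

iv) $\sigma$ is continuous and positive at $x_0$, and $\tau_p$ is bounded near $x_0$.

For the ordinary $k_n$-nearest neighbor estimator with regularly varying $k_n$, condition iii) says that $k_n^{1/2-1/p}\ge c(\log n)^4$.

**The insertion model.** Fix a large $j$. The *positions* are the integers $r\ge1$ in case (N), and all integers in case (Y). At time $2^j$ each position holds one item. At each later time $s\in I_j$, independently, at most one new item is inserted, at a position denoted by $r_s$. Each position $r$ with $|r|\le\kappa_j$ is chosen with probability $1/s$ in case (N), and $1/(s+1)$ in case (Y). An insertion at $r\ge1$ moves the items at positions $\ge r$ one step to the right. An insertion at $r\le0$ moves the items at positions $\le r$ one step to the left.

All items carry independent standard normal values. Let $g_{nr}$ be the value at position $r$ at time $n$, and define $G_n$, $\Gamma_j$, $M_j$ and $b_j$ by

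$$G_n=\sum_r w_{nr}g_{nr},\qquad \Gamma_j=\max_{n\in I_j}|G_n|,\qquad M_j=E\Gamma_j,\qquad P(\Gamma_j>b_j)=1/j .$$

The numbers $M_j$ and $b_j$ depend only on the weights.

**Theorem 2.** *Assume* ii)–iv). *In case* (N) *let $x_0$ be any point of the support of $X$. In case* (Y) *let $x_0$ lie outside a certain $F$-null set, which depends only on $F$ and the weights. Put $Z_n=(\hat m_n-\bar m_n)/(\sigma(x_0)\|v_n\|)$.*

1) *Almost surely*

$$\limsup_{n\to\infty}\ \pm Z_n/b_{j(n)}=1. \tag{5}$$

*If $\sigma$ is constant near $x_0$, then also $\limsup(\pm Z_n-b_{j(n)})=0$ almost surely.*

2) *Inequality* (4) *holds with $M_j,b_j$ in place of $\mu_j,\beta_j$. Hence $b_{j(n)}\sim\sqrt{2\log\log n}$ if and only if $M_j=o(\sqrt{\log j})$.*

3) *The quantity $\limsup|Z_n|/\sqrt{\log\log n}$ is almost surely finite if $M_j=O(\sqrt{\log j})$, and almost surely infinite otherwise.*

A union bound gives $b_j^2\le2\log(j2^j)$. So the norming always lies, asymptotically, between $\sqrt{2\log\log n}$ and $\sqrt{2\log n}$.

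Call a vector *monotone* if it is nonnegative, nonincreasing on $r\ge1$, and nondecreasing on $r\le0$. For such weights, and for their differences, the insertions can be ignored. Let

$$S_j=E\max_{n\in I_j}\Big|\sum_r w_{nr}g_r\Big|$$

be the Gaussian width of the weight vectors themselves.

**Theorem 3.** *Assume* ii), *and suppose that $w_n=w_n'-w_n''$ with $w_n',w_n''$ monotone and $\|w_n'\|+\|w_n''\|\le A$ for all $n$. Then*

$$|M_j-S_j|\le C_A\,S_j^{1/2}. \tag{6}$$

*Thus $S_j$ may replace $M_j$ in both criteria of Theorem 2. For every $p\in(2,\infty]$ there are nonincreasing probability weights in case* (N) *that satisfy* ii) *and* iii) *and have $b_{j(n)}\asymp\sqrt{\log n}$.*

For example, let $v_{nr}=K(r/k_n)$, where $K$ has compact support and bounded variation, and $\int K^2>0$. Suppose that $k_n\to\infty$ and that $k_n/k_{n'}$ is uniformly bounded for $n,n'$ in the same block. Summation by parts and Doob's inequality give $S_j=O(1)$. So under ii)–iv) the classical LIL holds.

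Now consider the Yang–Stute estimator with a continuous kernel $K\not\equiv0$ that vanishes outside $(-1,1)$. Let $\omega_K$ be its modulus of continuity, and put

$$\omega_*(\delta)=\Big(\log\frac1\delta\,\log\log\frac1\delta\Big)^{-1/2},\qquad \sigma_K=\sigma(x_0)\Big(\int K^2\Big)^{1/2},$$

$$\Lambda_\pm=\limsup_{n\to\infty}\ \pm\Big(\frac{nh}{2\log\log n}\Big)^{1/2}(\hat m_n-\bar m_n).$$

**Theorem 4.** *Let $h=n^{-\alpha}$ with $0<\alpha<1$. The following hold almost surely, for $F$-almost every $x_0$ that satisfies* iv). *Orders of magnitude refer to $\delta\to0$.*

1) *If $\omega_K=o(\omega_*)$, then $\Lambda_\pm=\sigma_K$. If $\omega_K=O(\omega_*)$, then $\Lambda_\pm<\infty$.*

2) *There is an even nonnegative $K$ with $\omega_K=O(\omega_*)$ and $\Lambda_\pm>\sigma_K$. For any function $\psi(\delta)\to\infty$ there is an even nonnegative continuous $K$ with $\omega_K=O(\psi\omega_*)$ and $\Lambda_\pm=\infty$.*

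When $m\equiv0$ our centering agrees with Hong's. Part 2) therefore shows that his law does not extend to all continuous kernels.

Theorems 1 and 2 are proved in § 3. Here we deduce Theorems 3 and 4, after relating the insertion model to the data.

In case (N), let $\mathcal F_s$ be generated by the ordering of the first $s$ observations, and let $E_j$ be the sure event. In case (Y), replace $x_0$ by an independent copy $X_0$ of $X$. Let $\mathcal F_s$ be generated by the ordering of $X_0,\dots,X_s$, and let $E_j$ be the event that more than $\kappa_j$ of $X_1,\dots,X_{2^j}$ lie on each side of $X_0$. By ii), $E_j$ occurs for all large $j$ almost surely.

By exchangeability, given $\mathcal F_{s-1}$, the $s$th observation is equally likely to take each available place in the ordering. There are $s$ places in case (N) and $s+1$ in case (Y). Consequently:

**(R)** On $E_j$, given $\mathcal F_{2^j}$, the process $\sum_{i\le n} w_{n,R_n(i)}g_i$, $n\in I_j$, follows the insertion model.

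Let $U_nw$ be the vector, indexed by items, that gives $w_r$ to the item at position $r$ at time $n$, and $0$ to items not yet inserted. Each $U_n$ is an isometry. Given the insertions, $(G_n)$ is a Gaussian process with canonical metric

$$d(n,n')=\|U_nw_n-U_{n'}w_{n'}\|.$$

We shall use the Sudakov–Fernique inequality [3]: if the canonical metric of one centered Gaussian vector is everywhere at most that of another, then its expected maximum is at most that of the other.

**Proof of Theorem 3.** Let $w$ be monotone and $n<n'$. Items only move outward, so $0\le U_{n'}w\le U_nw$ on the items present at time $n$. Hence

$$\|U_{n'}w-U_nw\|^2\le2\|w\|^2-2\sum_{\text{old items}}(U_{n'}w)^2=2\sum_{\text{new items}}(U_{n'}w)^2\le2\sum_{n<s\le n'}w_{r_s}^2,$$

where the last sum is over insertion times.

For $0<\delta\le1$, call $[n,n']$ *$\delta$-quiet* if

$$\#\{s\in(n,n']:-k<r_s\le k\}\le\delta k \tag{7}$$

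for every $k\ge1$. The sequence $(w_r^2)$ is a nonnegative combination of indicators of sets $\{1,\dots,k\}$ and $\{-k+1,\dots,0\}$. So for $n,n'$ in a $\delta$-quiet interval,

$$\|U_{n'}w-U_nw\|^2\le2\delta\|w\|^2. \tag{8}$$

We claim that $I_j$ can be partitioned into $\delta$-quiet intervals whose expected number is at most $C\delta^{-3}$. First cut $I_j$ into at most $17/\delta$ intervals $[n,n']$ with $n'-n\le\delta2^j/16$. In each of them the count in (7) is a sum of independent indicators with mean at most $\delta k/8$. By Chernoff's bound, (7) fails with probability at most $(e/8)^{\delta k}\le e^{-\delta k}$.

Let $k_0$ be the largest $k$ for which (7) fails in one of these intervals, with $k_0=0$ if there is none. Then $Ek_0\le17\delta^{-1}\sum_k ke^{-\delta k}\le C\delta^{-3}$. Cut again just before every $s$ with $-k_0<r_s\le k_0$. By (7) with $k=k_0+1$, this adds at most $17(k_0+1)$ cuts. All the resulting intervals are $\delta$-quiet, which proves the claim.

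Let $J_l(n)$ be the interval containing $n$ in the partition for $\delta=4^{-l}$. With new independent standard normal variables $\gamma_{l,J}$, put

$$H_n=\sum_{l\ge0}2^{-l}\gamma_{l,J_l(n)} .$$

The claim and Jensen's inequality give $E\max_n|H_n|\le C\sum_l2^{-l}\sqrt{l+1}\le C$. Let $d_H$ be the canonical metric of $H$ given the insertions.

Let $n\ne n'$. The partitions consist of singletons for large $l$. If $l$ is the last level with $J_l(n)=J_l(n')$, then $d_H(n,n')^2\ge2\cdot4^{-l-1}$. If there is no such level, then $d_H(n,n')^2\ge2$. In the first case apply (8) to $w_n'$ and $w_n''$, and in the second use $\|w_n\|=1\le A$. Either way $\|U_nw_n-U_{n'}w_n\|\le2A\,d_H(n,n')$. Since $U_{n'}$ is an isometry,

$$\big|\,d(n,n')-\|w_n-w_{n'}\|\,\big|\le2A\,d_H(n,n').$$

For $\eta>0$, we may therefore apply the Sudakov–Fernique inequality, given the insertions, to $G_n$ and $\sqrt{1+\eta}\,\langle w_n,g\rangle+2A\sqrt{1+1/\eta}\,H_n$. A maximum of jointly Gaussian standard normal variables has variance at most $1$, so inserting absolute values raises its mean by at most $1$. We obtain

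$$M_j\le1+\sqrt{1+\eta}\,S_j+CA\sqrt{1+1/\eta}.$$

In the same way this holds with $M_j$ and $S_j$ interchanged. Take $\eta=1/S_j$ in the first inequality and $\eta=1/M_j$ in the second. As $M_j,S_j\ge\sqrt{2/\pi}$, this gives (6).

For the last assertion fix $0<\theta<1/4-1/(2p)$. Let $\mathcal L$ be the set of integers in $((1/4-\theta)j,\ j/4]$, and put $u_l=2^{-l}\mathbf 1_{[1,4^l]}$ for $l\in\mathcal L$. Then $\langle u_l,u_{l'}\rangle=2^{-|l-l'|}$, so $1\le\|\sum_{l\in D}u_l\|^2\le3|\mathcal L|$ for every nonempty $D\subset\mathcal L$.

As $n$ runs through $I_j$, let $v_n$ run through all these sums, with repetitions, each rescaled to total mass one. The weights are nonincreasing, $\kappa_j\le2^{j/2}$, and $\max_r w_{nr}\le2\cdot2^{-(1/4-\theta)j}$. So ii) and iii) hold. Taking $D=\{l:\langle u_l,g\rangle>0\}$ shows that

$$S_j\ge(3|\mathcal L|)^{-1/2}\sum_{l\in\mathcal L}E\langle u_l,g\rangle^+\ge c\sqrt j .$$

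The assertion follows from (6) and Theorem 2. ∎

**Proof of Theorem 4.** Put $k_n=n^{1-\alpha}$, $k=k_{2^j}$ and $N_l=\exp(2^l)$. Since $w_n$ is unchanged by rescaling, we may compute with $v_{nr}=K(-r/k_n)$. Then $\|v_n\|^2\sim k_n\int K^2$ and $\kappa_j\asymp k$, so ii) and iii) hold. By Theorem 2 it is enough to estimate $M_j$.

1) For $n<n'$ in $I_j$, put

$$\Delta(n,n')=k^{-1}\big(\#\{\text{insertions in }(n,n']\}+k_{n'}-k_n\big).$$

This is additive over adjacent intervals, and its value $\Delta_j$ on the whole block has $E\Delta_j\le C$. Between times $n$ and $n'$, the argument of $K$ changes by at most $C\Delta$ for each item whose position at time $n$ is in $[-\kappa_j,\kappa_j]$. Other old items have weight zero at both times, and there are at most $k\Delta$ new items. Hence

$$d(n,n')\le C\big(\omega_K(\Delta)+\Delta^{1/2}\big).$$

Let $L=\lceil\log_2j\rceil$. For $0\le l\le L$ choose a $1/N_l$-net $T_l$ of $(I_j,\Delta)$ with $|T_l|\le1+N_l\Delta_j$, and put $T_{L+1}=I_j$. Jensen's inequality gives $E\sqrt{\log(2|T_l|)}\le C2^{l/2}$ for all these $l$. Linking each point of $T_{l+1}$ to a nearest point of $T_l$, we get

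$$M_j\le C+C\sum_{l=0}^L2^{l/2}\big(\omega_K(1/N_l)+N_l^{-1/2}\big).$$

Now $2^{l/2}\omega_*(1/N_l)\asymp l^{-1/2}$. So $M_j=o(\sqrt{\log j})$ under the first hypothesis, and $M_j=O(\sqrt{\log j})$ under the second.

2) Let $1=\psi_1\le\psi_2\le\cdots$ satisfy $\psi_{l+1}\le1.1\psi_l$. Put $a_l=\psi_l(l2^l)^{-1/2}$, so that $a_{l+1}\le0.8a_l$, and define

$$K(t)=(1-|t|)_+\sum_{l\ge1}a_l(1+\cos N_lt).$$

For $\delta\le1/N_l$,

$$\omega_K(\delta)\le C\delta+\sum_{i<l}a_iN_i\delta+2\sum_{i\ge l}a_i\le Ca_l . \tag{9}$$

Thus $\omega_K(\delta)\le C\psi_l\,\omega_*(\delta)$ for $1/N_{l+1}<\delta\le1/N_l$. We shall prove that, with $L=\lfloor\frac12\log_2j\rfloor$ and $j$ large,

$$M_j\ge c\,\psi_{\lceil L/2\rceil}\sqrt{\log j}. \tag{10}$$

Both assertions then follow from parts 1) and 2) of Theorem 2. For the first take $\psi_l\equiv1$, and for the second let $\psi_l\to\infty$ slowly enough.

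Let $f(y)=(2/y)^2\sin^2(y/2)$, with $f(0)=1$. Then

$$\hat K(y):=\int K(t)\cos(yt)\,dt=\sum_la_l\big(f(y)+\tfrac12f(y-N_l)+\tfrac12f(y+N_l)\big).$$

Since $f\ge0$, we have $\hat K(N_l)\ge a_l/2$. Suppose that $1+cN_l^{-1/2}\le s\le2$ and $l$ is large. Then $N_l/s$ is at distance at least $c'N_l^{1/2}$ from $0$ and from every $\pm N_i$, so $\hat K(N_l/s)\le C/N_l$.

Realize the insertion model through (R), with $X_0,X_1,\dots$ uniform on $[0,1]$. Given $X_0$ and $X_i$, the variable $|R_n(i)|$ is within $1$ of a binomial variable with parameters $n-1$ and $|X_i-X_0|$. By Bernstein's inequality and a union bound, with probability tending to one, $E_j$ occurs and

$$|R_n(i)-n(X_i-X_0)|\le\max(k,\,n|X_i-X_0|)^{2/3}\qquad(i\le n,\ n\in I_j).$$

Work on this event. Let $n<n'$ be in $I_j$, and put $s=(n'/n)^\alpha$. If $i\le n$ and $|R_n(i)|\le k_n$, then

$$R_{n'}(i)/k_{n'}=sR_n(i)/k_n+O(k^{-1/3}).$$

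Let $e$ be the vector with entries $\cos(N_lR_n(i)/k_n)$ for these $i$, and $0$ elsewhere. Then $\|e\|\le C\sqrt k$. For $l\le L$, Riemann sums give

$$k_n^{-1}\langle U_nv_n,e\rangle=\hat K(N_l)+O(\zeta),\qquad k_n^{-1}\langle U_{n'}v_{n'},e\rangle=s^{-1}\hat K(N_l/s)+O(\zeta),$$

where $\zeta=\omega_K(k^{-1/3})+N_L/k$. We have $N_L\le e^{\sqrt j}$, and $k^{-1/3}\le1/N_{l'}$ for some $l'\ge2L-C$. So $\zeta=o(a_L)$ by (9). Therefore, for a fixed large $l_0$ and all large $j$,

$$d(n,n')\ge ca_l\quad\text{whenever } l_0\le l\le L\ \text{ and }\ |n-n'|\ge2^j/(4N_{l-1}). \tag{11}$$

For integer digits $0\le x_l<N_{l-2}/4$, $l_0\le l\le L$, put

$$n(x)=2^j+\Big\lfloor2^j\sum_lx_l/N_{l-1}\Big\rfloor\in I_j .$$

If $x$ and $x'$ first differ at level $l$, then (11) applies to $n(x)$ and $n(x')$. Consider the process $\sum_la_l\gamma_{x_{l_0},\dots,x_l}$, with independent standard normal $\gamma$'s. Its canonical distance between such $x$ and $x'$ is at most $Ca_l$. Choosing the digits greedily shows that its expected maximum is at least $c\sum_{l=l_0}^La_l2^{l/2}=c\sum_{l=l_0}^L\psi_ll^{-1/2}$. The Sudakov–Fernique inequality now gives (10). ∎

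## § 3. Lemmas and Proofs of Theorems 1 and 2

Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail. We quote two inequalities, in which $T$ is a finite set of vectors.

**Gaussian isoperimetric inequality** [3]. If $T$ consists of unit vectors and $\Gamma=\max_{t\in T}|\langle t,g\rangle|$, then $P(\Gamma>b)\le\bar\Phi(z)$ implies $P(\Gamma>b+u)\le\bar\Phi(z+u)$ for all $u\ge0$.

**Anderson's inequality** [1]. The probability $P(\max_{t\in T}|\sum_it_i\theta_ig_i|>x)$ is nondecreasing in each $\theta_i\ge0$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be independent and centered, with variances $\sigma_i^2$. Let $T\subset\mathbb R^N$ be finite, with $\sum_it_i^2\sigma_i^2\le4$ for $t\in T$. Put $\bar t_i=\max_{t\in T}|t_i|$, and let $\rho$ be the $\ell^p$ norm of $(\bar t_i\|\xi_i\|_{L^p})_i$. Let $V=\max_T\sum_it_i\xi_i$ and $V'=\max_T\sum_it_i\sigma_ig_i$. Then for all real $x$ and all $\eta>0$,*

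$$P(V>x+\eta)\le P(V'>x)+C_\eta(1+\log|T|)^2\rho,$$

*and the same holds with $V$ and $V'$ interchanged.*

*Proof.* Put $\lambda=1+2\eta^{-1}\log|T|$. We may assume $0<2\lambda\rho\le1$, since otherwise the assertion is trivial. Choose a smooth $\chi$ with $\mathbf 1_{(x+\eta,\infty)}\le\chi\le\mathbf 1_{(x+\eta/2,\infty)}$ whose first three derivatives are bounded in terms of $\eta$. Let

$$f(y)=\chi\Big(\lambda^{-1}\log\sum_{t\in T}e^{\lambda\langle t,y\rangle}\Big).$$

The argument of $\chi$ exceeds $\max_T\langle t,y\rangle$ by an amount in $[0,\eta/2]$. So it suffices to show that $|Ef(\xi)-Ef(\sigma g)|\le C\lambda^2\rho$, where $\sigma g=(\sigma_ig_i)_i$.

Let $\pi_y$ be the probability on $T$ proportional to $e^{\lambda\langle t,y\rangle}$, and put $Q_i(y)=\sum_t\pi_y(t)t_i^2$. Differentiation gives

$$|\partial_i^2f|\le C\lambda\bar t_i^{\,2},\qquad|\partial_i^3f|\le C\lambda^2\bar t_iQ_i .$$

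Also $\sum_i\sigma_i^2Q_i\le4$.

For $0<u<1$ put $y=\sqrt u\,\xi+\sqrt{1-u}\,\sigma g$. Gaussian integration by parts yields

$$2\frac d{du}Ef(y)=\sum_iE\big[u^{-1/2}\xi_i\,\partial_if(y)-\sigma_i^2\,\partial_i^2f(y)\big].$$

Let $y^i$ be $y$ with $\xi_i$ replaced by $0$; it is independent of $\xi_i$. Let $O_i$ be the oscillation of $\partial_i^2f$ on the segment from $y^i$ to $y$. Expanding around $y^i$, and using $E\xi_i=0$ and $E\xi_i^2=\sigma_i^2$, we find that the $i$th term is at most $E[(\xi_i^2+\sigma_i^2)O_i]$ in absolute value.

Let $D_i=\{\bar t_i|\xi_i|\le2\rho\}$. Chebyshev's inequality gives $P(D_i)\ge3/4$. On $D_i$, the function $Q_i$ varies along the segment by a factor of at most $e^2$. This has two consequences. First, $O_i\le C\lambda^2\rho\,Q_i(y^i)$ on $D_i$. Second, $P(D_i)\,EQ_i(y^i)\le e^2EQ_i(y)$. The events $D_i$ therefore contribute in total at most

$$C\lambda^2\rho\sum_i\sigma_i^2EQ_i(y)\le C\lambda^2\rho .$$

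If $p=\infty$, their complements are null. If $p<\infty$, their complements contribute at most

$$C\lambda\sum_i\bar t_i^{\,2}\,(\bar t_i/2\rho)^{p-2}E|\xi_i|^p\le C\lambda\rho^2\le C\rho .$$

Integration over $u$ completes the proof. ∎

**Lemma 2.** *Let $B_j$ be an event determined by the first $2^{j+1}$ observations and invariant under permutations of the first $2^j$. If $\sum_jP(B_j)=\infty$, then almost surely infinitely many $B_j$ occur.*

*Proof.* Let $i<j$, and split the first $2^j$ observations into $2^{j-i-1}$ consecutive groups of size $2^{i+1}$. The conditional expectations of $\mathbf 1_{B_j}-P(B_j)$ given the separate groups are its projections onto mutually orthogonal subspaces. By symmetry they have equal norms. Bessel's inequality bounds the squared norm of each by $2^{i+1-j}P(B_j)$. As $B_i$ is determined by the first group,

$$|\operatorname{Cov}(\mathbf 1_{B_i},\mathbf 1_{B_j})|\le2^{(i+1-j)/2}\sqrt{P(B_i)P(B_j)} .$$

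It follows that $\operatorname{Var}\sum_{j\le J}\mathbf 1_{B_j}\le C\sum_{j\le J}P(B_j)$. Chebyshev's inequality gives the result. ∎

**Lemma 3.** *Let $a_{ni}$ be the weights of a linear smoother, and put*

$$Z_n=\sum_ia_{ni}\varepsilon_i,\qquad\Gamma_j^a=\max_{n\in I_j}\Big|\sum_ia_{ni}\sigma(X_i)g_i\Big|.$$

*Suppose that almost surely $\sum_ia_{ni}^2\sigma^2(X_i)\le4$ for large $n$, and that the $\ell^p$ norm of $(\tau_p(X_i)\max_{n\in I_j}|a_{ni}|)_i$ is almost surely $O(j^{-4})$. Let $c_j$ be a function of $X_1,\dots,X_{2^{j+1}}$ that is symmetric in the first $2^j$ of them. Then the following implications hold, with both sides understood almost surely.*

a) *If $\sum_jP^*(\Gamma_j^a>c_j)<\infty$, then $\limsup(|Z_n|-c_{j(n)})\le0$.*

b) *If $\sum_jP^*(\Gamma_j^a>c_j)=\infty$, then $\limsup(\pm Z_n-c_{j(n)})\ge0$.*

c) *If $\sum_jP^*(\Gamma_j^a\le c_j)<\infty$, then $\liminf_j(\max_{n\in I_j}|Z_n|-c_j)\ge0$.*

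*Proof.* Fix $\eta>0$. Given the design, apply Lemma 1 to the vectors $(a_{ni})_i$, $n\in I_j$, adding their negatives when absolute values are involved. There are at most $2^{j+1}$ vectors, so the error terms are almost surely $O(j^{-2})$. Parts a) and c) follow from the Borel–Cantelli lemma under $P^*$, on letting $\eta\to0$.

For b), let $B_j=\{\max_{n\in I_j}Z_n>c_j-\eta\}$. Lemma 1 and the symmetry of the Gaussian law give

$$P^*(B_j)\ge\tfrac12P^*(\Gamma_j^a>c_j)-O(j^{-2}).$$

Hence $\sum_jP(B_j)=E\sum_jP^*(B_j)=\infty$, and Lemma 2 applies. The same argument works for $-Z_n$. ∎

The variable $\Gamma_j$ of the insertion model is a mixture of Gaussian maxima, and in general a mixture need not satisfy any isoperimetric bound. The next lemma shows that this one does, whatever the weights.

**Lemma 4.** *Let $\Gamma$ be either $\max_{t\in T}|\langle t,g\rangle|$ for a fixed finite nonempty set $T$ of unit vectors, or the variable $\Gamma_j$ of the insertion model. If $P(\Gamma>b)=q<q'<1$, then for $u\ge0$,*

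$$P(\Gamma>b+u)\le(1-q/q')^{-1}\,\bar\Phi\big(\bar\Phi^{-1}(q')+u\big). \tag{12}$$

*Proof.* The first case follows from the isoperimetric inequality. In the second, let $P'$ denote probability given the insertions. Call an interval $J\subset I_j$ *good* if

$$P'\big(\max_{n\in J}|G_n|>b\big)\le q'.$$

Subintervals of good intervals are good. Singletons are good, because each $G_n$ is standard normal under $P'$ and $P(|G_n|>b)\le q$. By Markov's inequality, $I_j$ is good with probability at least $1-q/q'$.

At any time $a$, the values at the various positions are independent standard normal variables under $P'$, regardless of the earlier insertions. Hence whether $[a,a']$ is good depends only on the insertions at times in $(a,a']$.

Put $a_1=2^j$. Given $a_l$, let $a_{l+1}$ be the least $a'\in I_j$ with $a'>a_l$ for which $[a_l,a']$ is not good, and stop if there is none. This partitions $I_j$ into some number $N$ of good intervals, and the $a_l$ are stopping times. On $\{a_l=a\}$ the procedure stops if $[a,\max I_j]$ is good. That event is independent of the insertions up to time $a$, and has probability at least $1-q/q'$. Therefore $EN\le(1-q/q')^{-1}$.

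The isoperimetric inequality on each good interval gives $P'(\Gamma>b+u)\le N\,\bar\Phi(\bar\Phi^{-1}(q')+u)$. Taking expectations proves (12). ∎

**Lemma 5.** *Let $\Gamma$ be as in Lemma 4, let $M=E\Gamma$, and let $P(\Gamma>b)=1/j$. There are absolute constants $C_1$ and $j_0$ such that, for $j\ge j_0$ and $\eta>0$,*

$$\sqrt{M^2+2\log j}-C_1\le b\le M+\sqrt{2\log j}+C_1, \tag{13}$$

$$P(\Gamma>b+\eta)\le4j^{-1}e^{-\eta\sqrt{\log j}}, \tag{14}$$

$$P\big(\Gamma\le M-C_1-4\sqrt{\log j}\big)\le4j^{-2}. \tag{15}$$

*Proof.* We first show that $\Gamma$ has a density $\varphi(x)D(x)$ with $D$ nondecreasing. For a fixed set $T$, replace $T$ by $T\cup(-T)$, and decompose according to the almost surely unique maximizer. Conditioning on $\langle t,g\rangle=x$ gives

$$D(x)=\sum_{t\in T}P\Big(\big\langle t'-\langle t,t'\rangle t,\ g\big\rangle\le(1-\langle t,t'\rangle)\,x\ \text{ for all } t'\in T\setminus\{t\}\Big).$$

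This is nondecreasing because $\langle t,t'\rangle<1$. The property passes to mixtures, and so to $\Gamma_j$.

Let $a$ be a median of $\Gamma$. From (12) with $q=1/2$ and $q'=3/4$,

$$P(\Gamma>a+u)\le3\bar\Phi(u-1).$$

Next suppose $\theta=P(\Gamma\le a-u)>0$. Apply (12) at the point $a-u$ with $q'=1-\theta/2$. This gives $\theta/4\le\bar\Phi(u-\bar\Phi^{-1}(\theta/2))$, so $u\le2\bar\Phi^{-1}(\theta/4)$. Thus

$$P(\Gamma\le a-u)\le4\bar\Phi(u/2).$$

The two tail bounds show that $|M-a|\le C$. They also give (15) and the upper bound in (13).

For (14), take $q'=2/j$ in (12). Then $z=\bar\Phi^{-1}(2/j)\ge\sqrt{\log j}$ for large $j$, and $\bar\Phi(z+\eta)\le e^{-\eta z}\bar\Phi(z)$.

Finally, the tail bounds give $P(|\Gamma-M|\le C_0)\ge2/3$ for an absolute $C_0$. So $b\ge M-C_0$, and there is $x\ge0$ with $|x-M|\le C_0$ and $\varphi(x)D(x)\ge1/(3C_0)$. Put $b'=\max(b,x)\le b+2C_0$. Then

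$$\frac1j\ge P(\Gamma>b')\ge D(x)\bar\Phi(b')\ge\frac{\varphi(b'+1)}{3C_0\,\varphi(x)} .$$

Hence $(b'+1)^2\ge x^2+2\log j-C$, which gives the lower bound in (13). ∎

The right sides of (14) and (15) are summable in $j$.

**Proof of Theorem 1.** Given the design, Lemma 5 applies to $\Gamma_j^*$ for large $j$, and (13) is (4). Apply Lemma 3 with $a_{ni}=W_{ni}/s_n$. Part b) with $c_j=\beta_j$ gives the lower bound in (3), since $\sum1/j=\infty$. Part a) with $c_j=\beta_j+\eta$, together with (14), gives the upper bound.

Part c) and (15) show that $\max_{I_j}|Z_n|\ge\mu_j-O(\sqrt{\log j})$. By (3) and (4), also $\max_{I_j}|Z_n|\le\mu_j+O(\sqrt{\log j})$. This proves the last assertion. ∎

**Proof of Theorem 2.** Part 2) is (13). For the other parts we first establish three facts about the design. In case (Y) we use the random point $X_0$, as in (R).

First, put $\Gamma_j^\circ=\max_{n\in I_j}|\sum_{i\le n}w_{n,R_n(i)}g_i|$, and let $A_j\subset\mathbb R$ be deterministic intervals. The variable $\mathbf 1_{E_j}P^*(\Gamma_j^\circ\in A_j)$ lies in $[0,1]$ and is $\mathcal F_{2^{j+1}}$-measurable. By (R), its conditional mean given $\mathcal F_{2^j}$ is $\mathbf 1_{E_j}P(\Gamma_j\in A_j)$. By Lévy's extension of the Borel–Cantelli lemma, a series of adapted $[0,1]$-valued variables almost surely converges or diverges together with the series of its conditional means. Put $d_j=M_j-C_1-4\sqrt{\log j}$. Using (14) and (15), we get almost surely, for all rational $\eta>0$,

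$$\sum_jP^*(\Gamma_j^\circ>b_j)=\infty,\qquad\sum_jP^*(\Gamma_j^\circ>b_j+\eta)<\infty,\qquad\sum_jP^*(\Gamma_j^\circ\le d_j)<\infty. \tag{16}$$

Second, call an observation *active* in block $j$ if it has nonzero weight at some time in $I_j$. Ranks only move outward, so such an observation had rank in $[-\kappa_j,\kappa_j]$ either at time $2^j$ or on its later arrival. On $E_j$, the number of these arrivals is conditionally a sum of independent indicators with mean at most $2\kappa_j+1$. It exceeds $10\kappa_j$ with probability $O(1/\kappa_j)$. Condition iii) and $\|w_n\|=1$ force $\kappa_j\ge cj^8$. So almost surely there are $O(\kappa_j)$ active observations.

Third, by ii) and the strong law of large numbers, the largest distance from an active observation to the point of estimation tends to zero almost surely. In case (N) this holds because $x_0$ is in the support. In case (Y) it holds because almost surely every one-sided neighborhood of $X_0$ has positive mass.

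In case (Y), Fubini's theorem shows that the three facts hold almost surely for $F$-almost every fixed $x_0$. This defines the exceptional null set. From now on $x_0$ is fixed and satisfies iv).

Take $a_{ni}=w_{n,R_n(i)}/\sigma(x_0)$ for $i\le n$. The second and third facts, with iii) and iv), verify the hypotheses of Lemma 3. Fix a rational $\eta\in(0,1)$. For large $j$, all active observations satisfy $|\sigma(X_i)/\sigma(x_0)-1|\le\eta$. Anderson's inequality then gives, for every $x$,

$$P^*\big((1-\eta)\Gamma_j^\circ>x\big)\le P^*(\Gamma_j^a>x)\le P^*\big((1+\eta)\Gamma_j^\circ>x\big). \tag{17}$$

By (16) and (17), Lemma 3 a) applies with $c_j=(1+\eta)(b_j+\eta)$, and Lemma 3 b) applies with $c_j=(1-\eta)b_j$. Since $b_j\to\infty$ and $\eta$ is arbitrary, (5) follows. If $\sigma$ is constant near $x_0$, then $\Gamma_j^a=\Gamma_j^\circ$ for large $j$. We may then take $c_j=b_j+\eta$ and $c_j=b_j$, which gives the additive form. This proves part 1).

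If $M_j=O(\sqrt{\log j})$, then $Z_n=O(\sqrt{\log\log n})$ almost surely by parts 1) and 2). In all cases, (16), (17) with $\eta=1/2$, and Lemma 3 c) give

$$\max_{n\in I_j}|Z_n|\ge\tfrac12M_j-O(\sqrt{\log j})\quad\text{a.s.}$$

So if $M_j/\sqrt{\log j}$ is unbounded, then almost surely $|Z_n|/\sqrt{\log\log n}$ is unbounded. This proves part 3). ∎

**Remark.** The proof of Theorem 1 uses the number of weight vectors in a block only through the bound $\log|T|=O(j)$. It therefore also applies to a permutation-symmetric family of polynomially many smoothers at each $n$, for instance over a grid of points and bandwidths. Each member is standardized by its own $s_n$, and the maximum over the family is taken in i), in $\Gamma_j^*$ and in (3).
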